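# On bounded memory, attention and inertia in decision problems with frequent weak signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an agent who uses an automaton with $m$ memory states in a partially observable decision problem with finitely many states of the world. Besides occasional large news, she receives small news from several sources. A source of *grain* $\varepsilon$ speaks at rate $\varepsilon^{-2}$, and each of its signals moves likelihoods by order $\varepsilon$. We determine the limit of the optimal payoff as the grains vanish and $m$ grows, except at finitely many critical orders of growth of $m$. The limit is the value of a Bayesian with unlimited memory but limited attention, who follows only a few linear indices of the small news at a time. Her budget is $\log m$, and an index costs $\log(1/\varepsilon)$, where $\varepsilon$ is the finest grain it uses. With one source and $m\approx\varepsilon^{-\alpha}$ for non-integer $\alpha>0$, she can follow $\lfloor\alpha\rfloor$ indices, so the value of memory is a step function of $\alpha$. There can be arbitrarily many strict steps even when the only actions are a safe and a risky one. The limit is the same if the rules of the automaton may depend on the date.

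## 1 Introduction

This paper asks how much of a rich flow of information an agent with bounded memory can use, and which part of it she gives up. We work in the framework of Basu and Chatterjee (2018[2]). The state of the world is hidden and changes over time, and the agent maximises discounted utility over automata with a given number of memory states.

Basu and Chatterjee show that an optimal automaton sorts beliefs into categories. Their main application is *inertia*: an agent may disregard a long run of mildly bad signals and still react to one very bad signal. They establish this in an example with two states of the world and two memory states. The forecasters who motivate their paper, however, watched many indicators at once. For such an agent we would like to know which indicators are neglected, whether following one crowds out another, and how the answers depend on the size of her memory.

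We study these questions when small news is weak and frequent. A source of grain $\varepsilon$ sends about $\varepsilon^{-2}$ signals per unit of time, each with a likelihood ratio of $1+O(\varepsilon)$. As $\varepsilon$ shrinks, the same information arrives in finer pieces. This makes no difference to a Bayesian in the limit, but it matters to an automaton. We allow any finite sets of states and actions, and actions may affect both the state and the signals.

Our main result, Proposition 2, is that in this limit a bound on memory is equivalent, in payoffs, to a bound on attention. Consider a Bayesian who remembers everything and sees all large news, but who observes small news only through a few linear indices, which she may replace at any time. Charge her $\log(1/\varepsilon)$ for each index she is currently following, where $\varepsilon$ is the finest grain among the sources entering it, and give her a budget of $\log m$. As the grains vanish and $m$ grows, the payoff of the best $m$-state automaton converges to her value. The result requires that the budget move away from each of the finitely many possible total charges. At those thresholds we obtain only upper and lower bounds.

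The price of a source thus depends on how finely its news is divided, and not on how informative it is. Sources also compete: an agent who could follow either of two sources may be able to follow only one combination of them at a time.

In addition, memory becomes useful in discrete jumps. With one source, of dimension $d$, the limiting value of $m\approx\varepsilon^{-\alpha}$ states depends on a non-integer $\alpha$ only through $\min\{\lfloor\alpha\rfloor,d\}$. Raising $m$ from $\varepsilon^{-1.01}$ to $\varepsilon^{-1.99}$ is worth nothing in the limit, in any decision problem of our class. For every $d$ we give a safe-or-risky investment problem in which all $d$ steps are strict.

The difficult half of the equivalence is to show that no automaton does better. We attach to each memory state its vector of continuation values and ask how this vector responds to the current signal. There are only $m$ such vectors, and a convexity argument turns this fact into a bound on every minor of the response matrix. The response is therefore close, on average, to one that uses only affordable indices. We can then delete all other information from the signals while barely changing the payoff of the automaton.

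### 1.1 Related Literature

Learning by a finite automaton with fixed rules goes back to Hellman and Cover (1970[9]). Wilson (2014[17]) shows that a very patient agent who learns about a fixed binary state reacts only to the most extreme signals. Changing worlds with two states are studied by Monte and Said (2014[15]), Basu and Chatterjee (2018[2]) and Chatterjee, Guryev and Hu (2022[5]). The Hellman–Cover bound already implies that signals of grain $\varepsilon$ cannot separate two fixed hypotheses when $m\varepsilon$ is small. This is the first of our thresholds. The others concern several dimensions of news. Kutay, Eryilmaz and Shroff (2026[13]) bound the loss from finite memory in general partially observable problems, using Fano's inequality and quantisation of beliefs.

The closest results in several dimensions concern data streams. Braverman, Garg and Woodruff (2020[4]) and Braverman et al. (2024[3]) show that computing, with high probability, the majority of a randomly designated one of $d$ streams of $n$ coins takes $\Omega(d\log n)$ bits. Wu, Wang and Deng (2026[18], Lemma B.3) study $d$-dimensional mean estimation from $n$ samples. They bound the trace of the Fisher information retained by $m$ states by $2n(2\log m+d)/\log(n+2)$. For fixed $d$ and $m=n^{\alpha/2}$, this allows about $2\alpha$ dimensions' worth of information. These bounds let $d$ grow, which ours do not. For fixed $d$, and in terms of payoffs, we obtain the exact answer $\lfloor\alpha\rfloor$ and locate each threshold up to a constant factor in $m$. We also cover changing worlds, controlled problems and unequal grains.

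Fudenberg, Strack and Strzalecki (2018[8]), Che and Mierendorff (2019[6]) and Liang, Mu and Syrgkanis (2022[14]) assume a budget of attention and ask how to allocate it over time. Here such a budget is derived from a memory constraint, and the agent may also combine sources linearly. Our distinction between small and large news parallels that between Brownian and Poisson signals in Sannikov and Skrzypacz (2010[16]).

Three tools are borrowed. Bounding determinants through the volumes of subdifferentials is the idea of the Aleksandrov–Bakelman–Pucci estimate; see Krylov (1980[10]) for probabilistic and time-dependent versions and Kuo and Trudinger (1990[12]) for a discrete one. Partitions into polytopes of prescribed volumes are as in Aurenhammer, Hoffmann and Aronov (1998[1]). Our comparison of period lengths adapts the smoothing method of Krylov (1999[11]). We prove the versions that we need.

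### 1.2 Outline

Section 2 sets up the environment, the automata and the attention problem. Section 3 states the equivalence and its consequences for the value of memory. Section 4 bounds what any automaton can achieve and discusses inertia. Section 5 describes automata that attain the bound, and Section 6 concludes. Proofs are collected in the appendix.

## 2 Framework

There are finite sets $\Theta$ of states of the world and $A$ of actions, a utility function $u:A\times\Theta\to[0,1]$ and a prior $\pi\in\Delta(\Theta)$. A period has length $h^2$, and the discount factor is $\delta=1-h^2$. At each date $t=0,1,\dots$ the agent acts, after which the next state and a signal are drawn. She observes only the signals and maximises
$$\mathbb E\sum_{t\ge0}(1-\delta)\delta^t u(a_t,\theta_t).$$

### 2.1 Small and large news

There are finitely many *sources* of small news. Source $s$ has a finite alphabet $X_s$, a distribution $f_s$ on it and a *grain* $\varepsilon(s)>0$. It also has a statistic $\xi:X_s\to\mathbb R^{d_s}$ with mean zero and identity covariance under $f_s$.

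Let $d=\sum_s d_s$, and regard $\xi(x)$ as a vector in $\mathbb R^d$ that vanishes outside the coordinates of its source. Each coordinate $l$ inherits the grain $\varepsilon_l$ of its source. We order the coordinates so that $\varepsilon_1\le\dots\le\varepsilon_d$, and write
$$\varepsilon_J=\prod_{l\in J}\varepsilon_l\quad\text{for }J\subseteq\{1,\dots,d\},\qquad \varepsilon_\emptyset=1.$$

One signal arrives per period and source $s$ speaks at rate $\varepsilon(s)^{-2}$, so we set $h^{-2}=\sum_s\varepsilon(s)^{-2}$. Let $X$ be the disjoint union of the alphabets. For $x\in X_s$ put $f(x)=h^2\varepsilon(s)^{-2}f_s(x)$ and $\zeta(x)=\varepsilon(s)\xi(x)$. Then $f\in\Delta(X)$ and
$$\sum_x f(x)\zeta(x)=0,\qquad \sum_x f(x)\zeta(x)\zeta(x)^\top=h^2\,\mathrm{Id},\qquad |\zeta_l(x)|\le C\varepsilon_l. \tag{1}$$

There is also a finite, possibly empty, set $Y$ of *large* signals. For $x\in X$ and $y\in Y$, the transition function is
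$$\begin{aligned}P(\theta',x\mid\theta,a)&=(\mathrm{Id}+h^2Q_a)(\theta,\theta')\,f(x)\,\big[1+\zeta(x)\cdot g(\theta',a)\big],\\ P(\theta',y\mid\theta,a)&=h^2R_{a,y}(\theta,\theta').\end{aligned} \tag{2}$$
Here $g(\theta,a)\in\mathbb R^d$ is arbitrary. The entries of $R_{a,y}$ and the off-diagonal entries of $Q_a$ are non-negative, and each row of $Q_a+\sum_yR_{a,y}$ sums to zero. Thus $Q_a$ governs unannounced changes of the state, and $R_{a,y}$ governs large news.

Suppose there is one source, there is no large news and nothing depends on $a$. Then (2) is the changing world of Basu and Chatterjee, with any number of states, $\delta=1-\varepsilon^2$ and signal distributions $f_\theta=f\,(1+\varepsilon\,\xi\cdot g(\theta))$.

We call $\Theta,A,u,f_s,\xi,g,Q,R$ the *primitives*. They are held fixed while the grains and the memory size vary. The letter $C$ denotes positive constants that depend only on the primitives. Fix $\tau_0\in(0,1)$ so small that the diagonal entries of each $\mathrm{Id}+\tau_0Q_a$ are at least $1/2$ and $\sqrt{\tau_0}\,|\xi(x)|\,|g(\theta,a)|\le1/2$ always holds. We assume throughout that $\varepsilon_d^2\le\tau_0$.

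### 2.2 Finite state automata

An *automaton* on $M=\{1,\dots,m\}$ consists of an initial distribution, a decision function $M\to A$ and a transition function $\sigma:M\times(X\cup Y)\to\Delta(M)$. Random decisions could be stored in the memory state by multiplying $m$ by $|A|$, which would affect only our constants.

An automaton *with a calendar* may use different decision and transition functions at each date. A calendar can be very powerful in other finite-memory problems; see Cover (1969[7]). We write $V^*(m)\le V^{\mathrm{cal}}(m)$ for the suprema of the ex-ante payoff over the two classes.

### 2.3 The attention problem

An *index* is a linear function $b\cdot\zeta$ of the small news. Following several indices amounts to observing the projection of the news on the subspace they span.

**Definition 1** *The leading set of a subspace $E\subseteq\mathbb R^d$ is the set of $l$ such that some vector in $E$ has its first non-zero entry in position $l$. Given a family $\mathcal J$ of subsets of $\{1,\dots,d\}$ containing $\emptyset$, let $\mathcal P(\mathcal J)$ be the set of orthogonal projections on subspaces whose leading set belongs to $\mathcal J$.*

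By Gaussian elimination, a subspace with leading set $J$ has dimension $|J|$ and a basis $(b_l)_{l\in J}$ in which $b_l$ starts in position $l$. The finest grain used by $b_l$ is $\varepsilon_l$. In the language of the introduction, this is the cheapest basis, and it costs $\log(1/\varepsilon_J)$.

**Definition 2** *In the attention problem with period $\tau\le\tau_0$, the discount factor is $1-\tau$ and memory is unlimited. In each period the agent chooses $a\in A$ and $\Pi\in\mathcal P(\mathcal J)$. With probability $\tau R_{a,y}(\theta,\theta')$ the state moves to $\theta'$ and she observes $y$. With probability $(\mathrm{Id}+\tau Q_a)(\theta,\theta')$ it moves to $\theta'$ and she observes*
$$\Pi\big(\tau g(\theta',a)+\sqrt\tau Z\big),$$
*where $Z$ is an independent standard normal vector. The optimal normalised payoff is $v^\tau_{\mathcal J}(\pi)$.*

**Proposition 1** *For every $\mathcal J$, the limit $B_{\mathcal J}(\pi)=\lim_{\tau\to0}v^\tau_{\mathcal J}(\pi)$ exists.*

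When $\mathcal J$ consists of all sets of size at most $k$, we write $B_k$ for $B_{\mathcal J}$. It is the value of following any $k$ indices at a time.

## 3 Changing worlds and the value of memory

We now consider sequences of grains and memory sizes, with the primitives and the order of the coordinates held fixed.

**Proposition 2** *(Equivalence) Suppose that $\varepsilon_d\to0$, that $m\to\infty$, and that for each $J\subseteq\{1,\dots,d\}$ the product $m\varepsilon_J$ tends either to $0$ or to $\infty$. Let $\mathcal J=\{J: m\varepsilon_J\to\infty\}$. Then*
$$\lim V^*(m)=\lim V^{\mathrm{cal}}(m)=B_{\mathcal J}(\pi).$$

**Illustration.** Let $\varepsilon_l=\varepsilon^{c_l}$ and $m=\lceil\varepsilon^{-\alpha}\rceil$, with $c_l,\alpha>0$ and $\varepsilon\to0$. The proposition applies unless $\alpha$ is one of the finitely many sums $\sum_{l\in J}c_l$, and $\mathcal J$ is given by the budget constraint $\sum_{l\in J}c_l<\alpha$. For two one-dimensional sources with $c_1>c_2$, the limiting value is that of the following Bayesian.

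| Memory exponent | Small news she can follow at one time |
|---|---|
| $0<\alpha<c_2$ | none |
| $c_2<\alpha<c_1$ | the coarser source only |
| $c_1<\alpha<c_1+c_2$ | any one linear combination of the two sources |
| $\alpha>c_1+c_2$ | both sources |

**Corollary 3** *(Steps) Suppose there is one source, of dimension $d$ and grain $\varepsilon=\sqrt{1-\delta}\to0$.*

1. *If $0\le k<d$, $m\varepsilon^k\to\infty$ and $m\varepsilon^{k+1}\to0$, then $V^*(m)$ and $V^{\mathrm{cal}}(m)$ converge to $B_k(\pi)$.*
2. *If $m\varepsilon^d\to\infty$, they converge to $B_d(\pi)$, and so does the value with unconstrained memory.*

In a given problem some of the values $B_k$ may coincide. One might expect a single index to be enough when there are only two actions, because the current decision then depends on one expectation. This is not so. Different combinations of today's news matter for decisions at different future dates.

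**Proposition 4** *(Strict steps) For every $d\ge1$ there is a problem with $d+1$ states of the world, one source of dimension $d$, no large news, and a safe and a risky action that affect neither states nor signals, in which*
$$B_0(\pi)<B_1(\pi)<\dots<B_d(\pi).$$
*In this problem, fix a tolerance $0<\eta<B_d(\pi)-B_{d-1}(\pi)$. The least number of memory states needed to come within $\eta$ of the unconstrained value is of exact order $(1-\delta)^{-d/2}$ as $\delta\to1$, with or without a calendar.*

## 4 Limits to responsiveness

The results of this section apply to every automaton, optimal or not, and involve no limits.

Fix an automaton, and let $V_{t,i}\in[0,1]^\Theta$ be the column vector of its continuation values at date $t$ and memory state $i$. Without a calendar, nothing depends on $t$.

**Definition 3** *The response matrix at $(t,i)$ is the $|\Theta|\times d$ matrix*
$$\Gamma_{t,i}=h^{-2}\sum_{x\in X}f(x)\sum_{j\in M}\sigma_t(i,x)(j)\,V_{t+1,j}\,\zeta(x)^\top .$$
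*Its submatrix with rows $I$ and columns $J$ is denoted by $\Gamma^{I,J}_{t,i}$.*

By (1), $\Gamma_{t,i}$ is the coefficient in a regression of tomorrow's continuation vector on today's small news. Its rows are the indices to which the automaton responds in a way that matters for payoffs.

A *censored environment* is obtained by choosing an orthogonal projection $\Pi_{t,i}$ for each $(t,i)$, and replacing $g$ by $\Pi_{t,i}\,g$ in (2) whenever the automaton is at $(t,i)$. The true environment is the case $\Pi_{t,i}=\mathrm{Id}$. The vectors $V_{t,i}$ and matrices $\Gamma_{t,i}$ are always those of the true environment.

A *window* is a set of $T=\lceil h^{-2}\rceil$ consecutive dates, which is about one unit of time. We write $\langle F\rangle$ for the average of $\mathbb E F_t$ over a window, and evaluate $\Gamma$ along the path of the automaton.

**Proposition 5** *(Responsiveness) Let $I\subseteq\Theta$ and $J\subseteq\{1,\dots,d\}$ have the same size $n\ge1$. For every automaton without a calendar, every censored environment and every window,*
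$$\big\langle|\det\Gamma^{I,J}|^{1/n}\big\rangle\le C\,(m\varepsilon_J)^{1/n}.$$
*With a calendar, the same holds with right-hand side $C(m\varepsilon_J)^{1/(n+2)}$.*

Responding independently to all the coordinates in $J$, for a positive fraction of the time, therefore takes of the order of $1/\varepsilon_J$ memory states. The case $n=1$ gives a form of inertia in the spirit of the Hellman–Cover bound.

**Corollary 6** *(Inertia) Make a source of grain $\varepsilon$ uninformative by setting its coordinates of $g$ to zero. This changes the payoff of any $m$-state automaton by at most $Cm\varepsilon$, or by at most $C(m\varepsilon)^{1/3}$ if it has a calendar.*

For $n\ge2$ there need be no fixed source that the automaton neglects. The neglected directions vary with the memory state, and so must the censoring. This leads to the following bound, in which a maximum over the empty set is zero.

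**Proposition 7** *(Upper bound) For every $m$, every family $\mathcal J$ containing $\emptyset$ and every $\tau\in[\varepsilon_d^2,\tau_0]$,*
$$V^*(m)\le v^\tau_{\mathcal J}(\pi)+C\tau^{1/8}+C\max_{J\notin\mathcal J}(m\varepsilon_J)^{1/|J|}.$$
*The same holds for $V^{\mathrm{cal}}(m)$ with the exponent $1/(|J|+2)$ in place of $1/|J|$.*

## 5 Structure of nearly optimal automata

The bound is attained in the limit by automata that work in blocks of time and have four components.

1. A *category* is one of finitely many representative beliefs. It fixes the action and the indices for the current block.
2. A *tally* for each index adds up that index over the block. If the index starts in position $l$, the tally needs slightly more than $1/\varepsilon_l$ values.
3. A *register* records whether large news has arrived in the block, and which.
4. A random *timer* ends the block. The category is then updated and the other components are cleared.

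The tallies account for the factor $1/\varepsilon_J$ in the number of states. The same states can serve different indices in different blocks. This explains why the memory constraint restricts only what is followed at one time.

**Proposition 8** *(Attainment) Let $\emptyset\in\mathcal J$. Suppose that $\varepsilon_d\to0$ and that $m\varepsilon_J\to\infty$ for all $J\in\mathcal J$. Then, for every $\tau\le\tau_0$,*
$$\liminf V^*(m)\ge v^\tau_{\mathcal J}(\pi)-C\sqrt\tau .$$

**Remark.** Suppose that $\varepsilon_d\to0$ and $m\to\infty$, but some $m\varepsilon_J$ tends neither to $0$ nor to $\infty$. Propositions 7 and 8 still place every limit point of $V^*(m)$ between the values $B_{\mathcal J}(\pi)$ for the families $\{J:m\varepsilon_J\to\infty\}$ and $\{J:m\varepsilon_J\not\to0\}$. We do not determine the value in these critical cases.

## 6 Conclusions

When small news is weak and frequent, and memory is large but not of a critical order, the best finite automaton earns in the limit what a Bayesian earns under a budget of attention. Large news is free, and the price of small news is set by its grain. Inertia is the case in which a source is unaffordable even by itself. With more memory, the agent can follow any one source but may still have to leave some combinations of sources unobserved at each moment. The same information can therefore be worth more to her when it is released in fewer and larger pieces.

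Our results leave open the value at the critical orders of memory and the case in which the dimension of the news grows. Our construction also uses random transitions, and we have not determined whether deterministic automata have the same thresholds.

## 7 Appendix

Beliefs are row vectors. We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\circ$ for the entrywise product. Constants in $O(\cdot)$ depend only on the primitives.

### 7.1 Proofs from Section 2

Fix $\mathcal J$ and $\tau\le\tau_0$. We compare the attention problem of period $\tau$ with two problems of period $\tau'\le\tau$.

(a) The attention problem with period $\tau'$.

(b) The *censored problem*, for which $\tau'=h^2$ and we assume $\varepsilon_d^2\le\tau$. An agent with unlimited memory chooses $(a,\Pi)\in A\times\mathcal P(\mathcal J)$ in each period, and (2) applies with $\Pi g$ in place of $g$.

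**Lemma 9** *In both problems the optimal payoff is at most $v^\tau_{\mathcal J}(\pi)+C\tau^{1/8}$.*

**Proof.** Given $(a,\Pi)$, write $g_\theta=g(\theta,a)$. Let $\Lambda\in\mathbb R_+^\Theta$ be the vector of likelihood ratios of the small signal with respect to its law when $g=0$. In the two problems, respectively,
$$\Lambda_\theta=\exp\big(\sqrt{\tau'}\,Z\cdot\Pi g_\theta-\tau'|\Pi g_\theta|^2/2\big),\qquad \Lambda_\theta=1+\zeta(x)\cdot\Pi g_\theta\quad(x\sim f).$$
In both cases
$$\mathbb E\Lambda_\theta=1,\qquad \mathrm{Cov}(\Lambda_\theta,\Lambda_{\theta'})=\tau'g_\theta\cdot\Pi g_{\theta'}+O(\tau'\sqrt\tau),\qquad \mathbb E|\Lambda-\mathbf 1|^3=O(\tau'\sqrt\tau). \tag{3}$$

Extend value functions to $\rho\in\mathbb R_+^\Theta$ by homogeneity of degree one. The Bellman operator is the supremum over $(a,\Pi)$ of
$$\mathcal T'w(\rho)=\tau'\rho\cdot u(a,\cdot)+(1-\tau')\Big[\mathbb E\,w\big((\rho+\tau'\rho Q_a)\circ\Lambda\big)+\tau'\sum_yw(\rho R_{a,y})\Big].$$
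Let $\mathcal T$ be the corresponding operator for the attention problem of period $\tau$, and let $v=v^\tau_{\mathcal J}$. Then $v\ge\mathcal Tv$ for every $(a,\Pi)$. Each strategy has a payoff vector in $[0,1]^\Theta$, so $v$ is convex and 1-Lipschitz for $\|\cdot\|$.

*Step 1: Smoothing.* Put $\kappa=\tau^{1/8}$. Let $U$ have a fixed smooth density $\chi$ supported in $[-1,1]^\Theta$, let $D=\mathrm{diag}(e^{\kappa U})$, and define $w(\rho)=\mathbb E\,v(\rho D)$. The function $w$ is convex, homogeneous and $C$-Lipschitz, and $|w(\rho)-v(\rho)|\le C\kappa\|\rho\|$.

The matrix $D$ commutes with multiplication by $\Lambda$, and its commutators with $Q_a$ and $R_{a,y}$ are $O(\kappa)$. Evaluating $v\ge\mathcal Tv$ at $\rho D$ and averaging over $U$ therefore gives
$$\mathcal Tw(\rho)-w(\rho)\le C\kappa\tau\|\rho\|. \tag{4}$$

*Step 2: Expansion.* For $b\in\mathbb R^\Theta$,
$$w(\rho\circ e^b)=\int v(\rho\circ e^{\kappa z})\,\chi(z-b/\kappa)\,dz.$$
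Hence $\Lambda\mapsto w(\rho\circ\Lambda)$ is smooth on $[\frac12,\frac32]^\Theta$. Its derivatives of order at most three are bounded there by $C\kappa^{-3}\|\rho\|$ and are $C\kappa^{-3}$-Lipschitz in $\rho$. Let $H(\rho)$ be its Hessian at $\mathbf 1$.

The second-order Taylor remainder at $\mathbf 1$ is at most $C\kappa^{-3}\|\rho\|\,|\Lambda-\mathbf 1|^3$. This bound holds on all of $\mathbb R^\Theta_+$, because $w$ grows linearly. By (3),
$$\begin{aligned}\frac{\mathcal T'w(\rho)-w(\rho)}{\tau'}={}&\rho\cdot u(a,\cdot)-w(\rho)+\frac12\sum_{\theta,\theta'}H_{\theta\theta'}(\rho)\,g_\theta\cdot\Pi g_{\theta'}+\sum_yw(\rho R_{a,y})\\&+\frac{w(\rho+\tau'\rho Q_a)-w(\rho)}{\tau'}+O(\kappa^{-3}\sqrt\tau\,\|\rho\|).\end{aligned}$$
The same expansion holds for $\mathcal T$, with $\tau$ in place of $\tau'$.

*Step 3: Comparison.* By convexity, the difference quotient in the second line is non-decreasing in $\tau'$. The terms in the first line do not depend on $\tau'$, and $\kappa^{-3}\sqrt\tau=\kappa$. So (4) yields $\mathcal T'w-w\le C_1\kappa\tau'\|\rho\|$ for a constant $C_1$.

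Since $\mathcal T'(w+c\|\cdot\|)=\mathcal T'w+(1-\tau')c\|\cdot\|$, the function $\bar w=w+C_1\kappa\|\cdot\|$ satisfies $\mathcal T'\bar w\le\bar w$ for all $(a,\Pi)$. The Bellman operator is a monotone contraction, so $\bar w$ dominates the value function. Finally, $\bar w(\pi)\le v(\pi)+C\kappa$. ∎

**Proof of Proposition 1.** By Lemma 9, $\limsup_{\tau'\to0}v^{\tau'}_{\mathcal J}(\pi)\le v^\tau_{\mathcal J}(\pi)+C\tau^{1/8}$. Now take the lower limit as $\tau\to0$. ∎

### 7.2 Proofs from Section 3

We use Propositions 7 and 8, whose proofs do not depend on this subsection.

**Proof of Proposition 2.** For each fixed $\tau$, those propositions give
$$v^\tau_{\mathcal J}(\pi)-C\sqrt\tau\le\liminf V^*(m)\le\limsup V^{\mathrm{cal}}(m)\le v^\tau_{\mathcal J}(\pi)+C\tau^{1/8}.$$
Let $\tau\to0$. ∎

**Proof of Corollary 3.** Here $\varepsilon_J=\varepsilon^{|J|}$, so the claims about automata follow from Proposition 2. The unconstrained value is at least $V^*(m)$ for every $m$. It is at most the value of the censored problem in which all projections, including $\mathrm{Id}$, are allowed. By Lemma 9, its upper limit is at most $B_d(\pi)$. ∎

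**Proof of Proposition 4.** *Step 1: The environment.* Let $Q$ generate the symmetric nearest-neighbour walk on $\Theta=\{0,\dots,d\}$. It has distinct eigenvalues $0=\beta_0>\dots>\beta_d$, with eigenvectors $w_0=\mathbf 1,w_1,\dots,w_d$. Choose a full-support prior with $\pi\cdot w_i\ne0$ for all $i$.

Choose $(c_0,\dots,c_d)\neq0$ such that $\mu(t)=\sum_ic_ie^{\beta_it}$ vanishes at $t=1,\dots,d$. By Rolle's theorem, a non-zero sum of $n$ real exponentials has at most $n-1$ real zeros, counted with multiplicity. So these are all the zeros of $\mu$, they are simple, and every $c_i$ is non-zero. In particular, $\mu$ has a non-zero limit at infinity.

Let the safe action pay $0$ and the risky action pay $r=\sum_ic_iw_i/(\pi\cdot w_i)$. An affine rescaling would put these payoffs in $[0,1]$. Then $\mu(t)=\pi e^{tQ}r$ is the expected risky payoff at time $t$ in the absence of information. By the Vandermonde determinant, the vectors $\mathbf 1,e^Qr,\dots,e^{dQ}r$ are linearly independent.

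Let $\xi$ be uniform on $\{-1,1\}^d$. Let $g(\theta)=\lambda g_\theta$, where $g_0,\dots,g_d$ are affinely independent and $\lambda\in(0,1]$ will be small. Constants in this proof do not depend on $\lambda$.

Let $G(p)$ be the matrix with rows $p_\theta(g_\theta-\sum_{\theta'}p_{\theta'}g_{\theta'})$. When $p$ has full support, the kernel of $G(p)^\top$ consists of the constant vectors. Put
$$\gamma_j(t)=G(\pi e^{tQ})^\top e^{(j-t)Q}r,\qquad S(t)=\sum_{j:\ t<j\le d}\frac{e^{-j}}{2|\mu'(j)|}\,\gamma_j(t)\gamma_j(t)^\top .$$
The matrix $e^{-tQ}$ is invertible and fixes $\mathbf 1$. Hence $\gamma_1(t),\dots,\gamma_d(t)$ are linearly independent, and $S(t)$ is positive definite, for $0\le t<1$.

*Step 2: Beliefs.* Take any strategy in the attention problem of period $\tau$. We may assume that its actions are myopically optimal. Let $p_n$ and $\Pi_n$ be the belief and the projection in period $n$, and write $\Pi(t)=\Pi_{\lfloor t/\tau\rfloor}$.

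The innovations $\iota_n=p_{n+1}-p_n(\mathrm{Id}+\tau Q)$ are martingale differences. Expanding Bayes' rule gives
$$|\iota_n|\le C\lambda\sqrt\tau(1+|Z|),\qquad \iota_n^\top=\lambda\sqrt\tau\,G(p_n)\Pi_nZ+O\big(\tau(1+|Z|^2)\big).$$
Define
$$W_t=\lambda^{-1}\sum_{(n+1)\tau\le t}\iota_n\,e^{(t-(n+1)\tau)Q}r.$$

From now on we omit terms that vanish as $\tau\to0$ for fixed $\lambda$, uniformly over strategies. The payoff is then $\int_0^\infty e^{-t}\,\mathbb E(\mu(t)+\lambda W_t)^+dt$. We have $\mathbb EW_t=0$, and $\mathbb EW_t^4\le Ct^2$ by Burkholder's inequality. For times up to $d+1$, orthogonality of the innovations gives
$$\mathbb E(W_t-W_{t'})^2\le C|t-t'|,\qquad \mathbb E|p_n-\pi e^{n\tau Q}|\le C\lambda .$$
Since $G$ is Lipschitz, it also gives
$$\mathbb EW_j^2=\int_0^j\mathbb E|\Pi(t)\gamma_j(t)|^2dt+O(\lambda),\qquad j=1,\dots,d. \tag{5}$$

*Step 3: Payoffs.* Let $\phi(\mu,x)=(|x|-|\mu|)^+$ if $\mu x<0$, and $\phi(\mu,x)=0$ otherwise. Because $\mathbb EW_t=0$, the payoff exceeds $B_0(\pi)$ by
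$$\int_0^\infty e^{-t}\,\mathbb E\,\phi(\mu(t),\lambda W_t)\,dt.$$

Put $\omega=\lambda^{3/4}$. Since $\phi(\mu,x)\le x^4/|\mu|^3$, the times at distance more than $\omega$ from $\{1,\dots,d\}$ contribute $O(\lambda^4/\omega^2)$.

On $|t-j|\le\omega$, replace $W_t$ by $W_j$ and $\mu(t)$ by $\mu'(j)(t-j)$. The function $\phi$ is 1-Lipschitz in $x$, and also in $\mu$ for a given sign of $\mu$, so the error is $O(\lambda\omega^{3/2}+\omega^3)$. Next replace $e^{-t}$ by $e^{-j}$ and extend the integral to the whole line, at a cost of $O(\lambda^2\omega+\lambda^4/\omega^2)$. What remains is $e^{-j}\lambda^2\,\mathbb EW_j^2/(2|\mu'(j)|)$. By (5), the gain over $B_0(\pi)$ is
$$\lambda^2\int_0^d\mathbb E\,\mathrm{tr}\big(\Pi(t)S(t)\big)\,dt+O(\lambda^{17/8}).$$

The maximum of $\mathrm{tr}(\Pi S)$ over projections of rank at most $k$ is the sum of the $k$ largest eigenvalues of $S$. Writing $s_k(t)$ for the $k$-th largest eigenvalue of $S(t)$, we obtain
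$$B_k(\pi)-B_{k-1}(\pi)=\lambda^2\int_0^ds_k(t)\,dt+O(\lambda^{17/8}).$$
By Step 1, this is positive for all $k\le d$ once $\lambda$ is small. Fix such a $\lambda$.

*Step 4: Memory needed.* Let $m(\varepsilon)$ be the least number of states that meets the tolerance. Suppose that $m(\varepsilon)\varepsilon^d\to0$ along a sequence. Proposition 7 then bounds the limiting payoff by $B_{d-1}(\pi)<B_d(\pi)-\eta$, a contradiction. Suppose instead that $m(\varepsilon)\varepsilon^d\to\infty$ along a sequence. Choose $m'<m(\varepsilon)$ with $m'\varepsilon^d\to\infty$. By Corollary 3, $m'$ states eventually meet the tolerance, which is again a contradiction. ∎

### 7.3 Proofs from Section 4

**Proof of Proposition 5.** Let $\mathbb E_t$ denote expectation in the censored environment given $(\theta_t,i_t)$. Let $\mathbb E^f$ denote expectation given $i_t$ when the next signal is drawn from $f$. We write $\Delta$ for an increment between dates $t$ and $t+1$, so that $\Delta V=V_{t+1,i_{t+1}}-V_{t,i_t}\in\mathbb R^\Theta$.

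By the choice of $\tau_0$, each $x\in X$ has conditional probability at least $f(x)/4$. Thus
$$\mathbb E_tF\ge\tfrac14\,\mathbb E^fF\quad\text{for every non-negative function }F\text{ of }i_{t+1}. \tag{6}$$
Also, since $Th^2\ge1$, telescoping gives, for any bounded process $\Phi$,
$$\langle h^{-2}\Delta\Phi\rangle\le2\sup|\Phi|. \tag{7}$$

*Step 1: Drift and size of the response.* By (2) and Definition 3, the recursion for continuation values gives
$$V_{t,i}(\theta)=\mathbb E^fV_{t+1,i_{t+1}}(\theta)+h^2\,\Gamma_{t,i}(\theta,\cdot)\,g(\theta,a)+O\big(h^2(1+|\Gamma_{t,i}|)\big).$$
Hence $|\mathbb E^f\Delta V|\le Ch^2(1+|\Gamma|)$. Passing from $\mathbb E^f$ to $\mathbb E_t$ adds a mixture of the vectors $h^2\Gamma\Pi g(\theta',a)$, and large news has probability $O(h^2)$. Therefore
$$\|\mathbb E_t\Delta V\|\le Ch^2(1+|\Gamma|). \tag{8}$$

By (1), the functions $\zeta_l/h$ have mean zero and are orthonormal under $f$. Bessel's inequality gives $\mathbb E^f|\Delta V|^2\ge h^2|\Gamma|^2$. With (6) and (8),
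$$h^{-2}\,\mathbb E_t\Delta(|V|^2)\ge\tfrac14|\Gamma|^2-C(1+|\Gamma|)\ge\tfrac18|\Gamma|^2-C .$$
Applying (7), we conclude that
$$\langle|\Gamma|^2\rangle\le C. \tag{9}$$

*Step 2: A convexity inequality.* Let $z_{t,i}\in[0,1]^n$ be the restriction of $V_{t,i}$ to $I$, and let $D=|\det\Gamma^{I,J}|$. Take any numbers $c_{t,i}$ with $|c_{t,i}|\le n+1$. They will be chosen in Steps 3 and 4. For $p\in[0,1]^n$ define
$$e_{t,i}(p)=p\cdot z_{t,i}-c_{t,i}-\max_j\big(p\cdot z_{t+1,j}-c_{t+1,j}\big),$$
and let $K_{t,i}=\{p\in[0,1]^n:e_{t,i}(p)\ge0\}$. Along every transition,
$$\Delta c\ge p\cdot\Delta z+e(p)\quad\text{for all }p\in[0,1]^n. \tag{10}$$
Put $\Xi=h^{-2}(\mathbb E_t\Delta c+\|\mathbb E_t\Delta z\|)$. By (7)–(10),
$$\langle\Xi\rangle\le C,\qquad h^2\,\Xi\ge\max_pe(p). \tag{11}$$

Suppose that $K$ is non-empty, and let $p,p'\in K$. By (10),
$$\Delta c\ge\max\{p\cdot\Delta z,\ p'\cdot\Delta z\}=\tfrac12(p+p')\cdot\Delta z+\tfrac12|(p-p')\cdot\Delta z|.$$
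So $h^2\,\Xi\ge\frac18\mathbb E^f|(p-p')\cdot\Delta z|$ by (6). For $l\in J$, (1) now gives
$$\big|\big((p-p')\Gamma^{I,J}\big)_l\big|=h^{-2}\big|\mathbb E^f\big[\zeta_l\,(p-p')\cdot\Delta z\big]\big|\le C\varepsilon_l\,\Xi .$$
The image of $K$ under $p\mapsto p\,\Gamma^{I,J}$ thus lies in a box with sides $C\varepsilon_l\Xi$, $l\in J$. Comparing volumes,
$$\mathrm{vol}(K)\,D\le C\varepsilon_J\,\Xi^n. \tag{12}$$

*Step 3: No calendar.* We choose $c$ so as to divide the cube into categories of equal volume. Let $z_1,\dots,z_{m'}$ be the distinct values of $z$, so that $m'\le m$. Consider the convex function
$$c\mapsto\int_{[0,1]^n}\max_j(p\cdot z_j-c_j)\,dp+\frac1{m'}\sum_jc_j .$$
It is unchanged when a constant is added to all $c_j$, and it is at least $\frac1{m'}\sum_jc_j-\min_jc_j$. So it has a minimiser with $\min_jc_j=0$.

Ties in the maximum have measure zero, so the function is differentiable, with $j$-th partial derivative $1/m'-\mathrm{vol}(K_j)$. At the minimiser every $K_j$ therefore has volume $1/m'\ge1/m$. Any $p\in K_j$ shows that $c_j-c_i\le p\cdot(z_j-z_i)\le n$ for all $i$, so $0\le c_j\le n$.

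Give each memory state the number attached to its value of $z$. Then (12) gives $D^{1/n}\le C(m\varepsilon_J)^{1/n}\,\Xi$, and (11) completes the proof in this case.

*Step 4: Calendar.* Go backwards through the $T$ dates of the window and the date that follows it, starting with the latter. At each date, go through the $m$ memory states in turn. Start with the function $\psi=0$ on the cube. At $(t,i)$, choose $c_{t,i}$ by continuity so that
$$\int_{[0,1]^n}\big(p\cdot z_{t,i}-c_{t,i}-\psi(p)\big)^+dp=\frac1{m(T+1)},$$
and then replace $\psi(p)$ by $\max\{\psi(p),\ p\cdot z_{t,i}-c_{t,i}\}$.

The final $\psi$ has integral $1$. It is a maximum of affine functions with slopes in $[0,1]^n$, so it is at most $n+1$. Each function $p\cdot z_{t,i}-c_{t,i}$ is positive somewhere and lies below the final $\psi$. Hence $|c_{t,i}|\le n+1$.

When a pair $(t,i)$ in the window is treated, $\psi$ already dominates all the affine functions of date $t+1$. Using (11),
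$$\frac{h^2}{3m}\le\frac1{m(T+1)}\le\int e^+\le\mathrm{vol}(K)\,\max e\le h^2\,\Xi\,\mathrm{vol}(K).$$
Together with (12), this gives $D\le Cm\varepsilon_J\,\Xi^{n+1}$. Hence $\langle D^{1/(n+1)}\rangle\le C(m\varepsilon_J)^{1/(n+1)}$. Since $D^{2/n}\le|\Gamma|^2$, Hölder's inequality and (9) yield
$$\langle D^{1/n}\rangle\le\langle D^{1/(n+1)}\rangle^{\frac{n+1}{n+2}}\,\langle D^{2/n}\rangle^{\frac1{n+2}}\le C(m\varepsilon_J)^{1/(n+2)}.\qquad∎$$

The next lemma converts bounds on responses into bounds on payoffs.

**Lemma 10** *The payoffs of an automaton in the true environment and in a censored one differ by at most $C\sup\langle|\Gamma(\mathrm{Id}-\Pi)|\rangle$. The supremum is over windows, and expectations are taken in the censored environment.*

**Proof.** Writing $g=\Pi g+(\mathrm{Id}-\Pi)g$ in the recursion for the true continuation values gives
$$V_{t,i_t}(\theta_t)=h^2u(a_t,\theta_t)+\delta\,\mathbb E_tV_{t+1,i_{t+1}}(\theta_{t+1})+\delta h^2F_t,$$
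where
$$F_t=\sum_{\theta'}(\mathrm{Id}+h^2Q_{a_t})(\theta_t,\theta')\;\Gamma_{t,i_t}(\theta',\cdot)\,(\mathrm{Id}-\Pi_{t,i_t})\,g(\theta',a_t).$$
On iterating, the difference in payoffs is $\sum_th^2\delta^{t+1}\,\mathbb EF_t$. We have $|F_t|\le C|\Gamma(\mathrm{Id}-\Pi)|$. Split the sum into consecutive windows, and use $h^2T\le2$ and $\delta^T\le e^{-1}$. ∎

**Proof of Corollary 6.** Let $\Pi$ be the constant projection that removes the coordinates of the source. Then $|\Gamma(\mathrm{Id}-\Pi)|$ is at most the sum of $|\Gamma(\theta,l)|$ over all $\theta$ and all coordinates $l$ of that source. Apply Lemma 10, and Proposition 5 with $n=1$. ∎

**Proof of Proposition 7.** Fix an automaton and a pair $(t,i)$. For a non-empty $J$, let $\nu_J$ be the $|J|$-dimensional volume of the parallelepiped spanned by the columns of $\Gamma$ in $J$. Put $\nu=\max_{J\notin\mathcal J}\nu_J^{1/|J|}$. The Cauchy–Binet formula says that $\nu_J^2=\sum_{|I|=|J|}(\det\Gamma^{I,J})^2$, so
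$$\nu\le C\sum_{J\notin\mathcal J}\ \sum_{|I|=|J|}|\det\Gamma^{I,J}|^{1/|J|}. \tag{13}$$

Go through the columns in the order $l=1,\dots,d$. Keep column $l$ if its distance from the span of the columns already kept exceeds $\nu$. Otherwise replace it by its projection on that span. Let $J$ be the set of kept columns and $\Gamma'$ the resulting matrix, so that $|\Gamma-\Gamma'|\le\sqrt d\,\nu$.

Either $J$ is empty or $\nu_J>\nu^{|J|}$. In both cases $J\in\mathcal J$. The columns of $\Gamma'$ that are not spanned by earlier columns are exactly those in $J$. Hence $J$ is the set of pivots of the row echelon form of $\Gamma'$, which is the leading set of its row space. The projection $\Pi_{t,i}$ on that row space therefore lies in $\mathcal P(\mathcal J)$, and
$$|\Gamma(\mathrm{Id}-\Pi_{t,i})|=|(\Gamma-\Gamma')(\mathrm{Id}-\Pi_{t,i})|\le\sqrt d\,\nu .$$

These projections define a censored environment. By Lemma 10, (13) and Proposition 5, censoring changes the payoff of the automaton by at most $C\max_{J\notin\mathcal J}(m\varepsilon_J)^{1/|J|}$. With a calendar the exponent is $1/(|J|+2)$.

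The automaton, together with the projections $\Pi_{t,i}$, is a feasible strategy in the censored problem of Section 7.1. By Lemma 9, its payoff there is at most $v^\tau_{\mathcal J}(\pi)+C\tau^{1/8}$. ∎

### 7.4 Proofs from Section 5

**Proof of Proposition 8.** Fix $\tau$, write $v=v^\tau_{\mathcal J}$ and put $\eta=\tau^{3/2}$. Terms written $o(1)$ vanish along the sequence of environments for this fixed $\tau$.

*Step 1: Categories.* Choose a finite set $\mathcal G\subset\Delta(\Theta)$ containing $\pi$ and a continuous partition of unity $(\varphi_q)_{q\in\mathcal G}$ on $\Delta(\Theta)$ such that $\varphi_q(p)>0$ only if $\|p-q\|\le\eta$.

For each $q$, choose $(a_q,\Pi_q)$ that attains the supremum in the Bellman equation for $v(q)$ to within $\eta$. Let $p_q(o)$ be the posterior in the attention problem after this choice and observation $o$. It is defined arbitrarily after a large signal that has probability zero under $q$. For $z$ in the range of $\Pi_q$, the posterior $p_q(z)$ is continuous in $z$.

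Let $J_q\in\mathcal J$ be the leading set of this range, and fix a basis $(b_l)_{l\in J_q}$ of it in which $b_l$ starts in position $l$.

*Step 2: The automaton.* Let $L$ be a positive integer. The automaton starts in category $\pi$. During a block in category $q$ it plays $a_q$ and updates the following components.

- The timer has $L$ phases and advances with probability $Lh^2/\tau$ in each period, independently of everything else. The block ends at the $L$-th advance.
- The register stores the first large signal of the block, if there is one.
- For each $l\in J_q$, a tally holds a multiple of $\varepsilon_l/L$ in $[-L,L]$. After a small signal $x$ it adds $b_l\cdot\zeta(x)$, rounded at random and without bias to an adjacent multiple. It returns to zero if it would leave its range.

At the end of the block, let $o$ be the stored large signal if there is one. Otherwise let $o$ be the vector $z$ in the range of $\Pi_q$ such that each $b_l\cdot z$ equals the corresponding tally. The automaton moves to category $q'$ with probability $\varphi_{q'}(p_q(o))$ and clears the other components.

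The number of states is at most
$$|\mathcal G|\,L\,(|Y|+1)\,(3L^2)^d\max_{J\in\mathcal J}\varepsilon_J^{-1}.$$
By hypothesis, we can let $L\to\infty$ so slowly that this is eventually at most $m$ and $Lh^2\le\tau$.

*Step 3: One block.* The length $N$ of a block satisfies $\mathbb E(h^2N)=\tau$ and $\mathrm{Var}(h^2N)\le\tau^2/L$. So $h^2N\to\tau$ in probability, and we may condition on lengths with $h^2N\to\tau$.

Suppose the block starts in state $\theta$ and category $q$, and write $a=a_q$. Call a period an *event* if the state changes or large news arrives. Up to errors $O(\tau^2)+o(1)$, the probabilities are as follows:

- $1+\tau Q_a(\theta,\theta)$ for no event;
- $\tau Q_a(\theta,\theta')$ for a single event that is an unannounced move to $\theta'\neq\theta$;
- $\tau R_{a,y}(\theta,\theta')$ for a single event with large signal $y$ and new state $\theta'$;
- $0$ for two or more events.

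Condition also on a path of states with no large news and at most one event. The vectors $\zeta(x_t)$ are then independent. They have means $h^2g(\theta_t,a)$, covariances $h^2(\mathrm{Id}+O(\varepsilon_d))$ and sizes $O(\varepsilon_d)$. By the Lindeberg central limit theorem, their sum is asymptotically normal with covariance $\tau\,\mathrm{Id}$, uniformly over such paths.

If there is no event, the limiting mean is $\tau g(\theta,a)$, as in the attention problem. After one move to $\theta'$, the mean differs from $\tau g(\theta',a)$ by $O(\tau)$. This changes the normal law by $O(\sqrt\tau)$ in total variation, and it happens with probability $O(\tau)$.

We next show that the tallies record this sum accurately. Since $b_l$ starts in position $l$, tally $l$ changes only when a source of grain at least $\varepsilon_l$ speaks. This has probability at most $Ch^2/\varepsilon_l^2$ in each period. The rounding errors thus form a martingale with total variance at most
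$$N\cdot Ch^2\varepsilon_l^{-2}\cdot(\varepsilon_l/L)^2\to0.$$
By Kolmogorov's maximal inequality, the probability that a tally leaves $[-L,L]$ also tends to zero. Hence $z-\Pi_q\sum_t\zeta(x_t)\to0$ in probability.

Let $k(\theta',q'\mid\theta,q)$ be the probability that, in one period of the attention problem under $(a_q,\Pi_q)$, the state moves to $\theta'$ and the rule of Step 2 selects $q'$. The functions $\varphi_{q'}(p_q(\cdot))$ are bounded and continuous. So the corresponding probabilities for a block differ from $k$ by $O(\tau^{3/2})+o(1)$ in total variation.

The discount factor over the block is $\delta^N=1-\tau+O(\tau^2)+o(1)$. The expected payoff within it is $\tau u(a,\theta)+O(\tau^2)+o(1)$. Let $U_q\in[0,1]^\Theta$ be the continuation vector of the automaton at the start of a block in category $q$. We have shown that
$$U_q(\theta)=\tau u(a_q,\theta)+(1-\tau)\sum_{\theta',q'}k(\theta',q'\mid\theta,q)\,U_{q'}(\theta')+O(\tau^{3/2})+o(1). \tag{14}$$

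*Step 4: The total loss.* Put $\ell=\max_q[v(q)-q\cdot U_q]$. If $\varphi_{q'}(p)>0$, then
$$p\cdot U_{q'}\ge q'\cdot U_{q'}-\eta\ge v(q')-\ell-\eta\ge v(p)-\ell-2\eta .$$
Average (14) over $\theta\sim q$, and let $p=p_q(o)$ be the random posterior in the attention problem. By the choice of $(a_q,\Pi_q)$,
$$\begin{aligned}q\cdot U_q&\ge\tau\,q\cdot u(a_q,\cdot)+(1-\tau)\big(\mathbb E\,v(p)-\ell-2\eta\big)-C\tau^{3/2}-o(1)\\&\ge v(q)-(1-\tau)\ell-3\eta-C\tau^{3/2}-o(1).\end{aligned}$$
Taking the $q$ that attains $\ell$ gives $\tau\ell\le C\tau^{3/2}+o(1)$. Therefore
$$V^*(m)\ge\pi\cdot U_\pi\ge v(\pi)-C\sqrt\tau-o(1).\qquad∎$$
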